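# Sharp Accuracy of Higher-Order Maximum Principles for Scalar Mean-field SDEs with Jumps and Analytic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The second-order maximum condition for SDEs with controlled jumps is known to fail. We determine how far it can be repaired by further adjoint equations. We treat scalar mean-field SDEs with finite jump intensity, predictable controls and coefficients uniformly analytic in the state, and prove a maximum principle of every order with an explicit remainder. Suppose that a change of control at time $t$ alters the jump size by at most $\eta$. If jumps stretch distances by a factor of at most $a>1$, the worst-case error at the best order is*
$$\eta^{(1+o(1))\log\log(1/\eta)/\log a}\qquad(\eta\to0).$$
*If jumps do not stretch distances and $|\sigma_x|\le\kappa$ with $\kappa>0$, it is $\exp\{-(1+o(1))\log^2(1/\eta)/(2\kappa^2(T-t))\}$. The lower bounds come from explicit problems whose noise vanishes along the optimal trajectory. On an initial time interval, their adjoint processes of all orders are zero and their unique optimal control strictly minimizes the Hamiltonian. Thus no resummation improves these rates. For additive noise and small changes of jump size, the expansion converges to an exact necessary condition.*

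**Keywords:** *Mean-field SDEs. Controlled jumps. Maximum principle. Higher-order adjoint equations. Optimal truncation. Lower bounds.*

## 1. Introduction

We consider the controlled scalar McKean–Vlasov equation
$$
\begin{aligned}
dx^u(t)={}&f(t,x^u(t),\mathbb Ex^u(t),u(t))\,dt+\sigma(t,x^u(t),\mathbb Ex^u(t),u(t))\,dW(t)\\
&+\int_\Theta g(t,x^u(t_-),u(t),\theta)\,N(d\theta,dt),\qquad x^u(0)=\zeta\in\mathbb R .
\end{aligned}\tag{1.1}
$$
Here $W$ is a Brownian motion and $N$ is an independent compensated Poisson measure with intensity $\mu(d\theta)dt$. The cost is
$$
J(u)=\mathbb E\Big[h(x^u(T),\mathbb Ex^u(T))+\int_0^T\ell(t,x^u(t),\mathbb Ex^u(t),u(t))\,dt\Big].\tag{1.2}
$$
Admissible controls are predictable, square-integrable processes with values in a set $\mathbb A\subset\mathbb R$, possibly nonconvex. A control is optimal if it minimizes $J$ among them.

For diffusions with controlled volatility, Peng [8] obtained a maximum principle with two adjoint equations. Buckdahn, Djehiche and Li [2] extended it to mean-field SDEs and found that only the first adjoint equation changes. Tang and Li [10] stated a version with controlled jumps, in which the change $\delta g$ of jump size enters quadratically. Hafayed and Abbas [5, Theorem 3.1] stated the same inequality for (1.1)–(1.2).

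Song, Tang and Wu [9] pointed out that a moment estimate in [10] is incorrect, and proved a different principle for progressive controls. Recently Ma, Meng and Tang [7] disproved the quadratic condition, so the statement in [5] cannot hold in general either. Without mean-field terms, and under regularity and invertibility assumptions, they proved an exact principle. It requires a random field solving a backward stochastic integro-partial differential equation. They also showed that no finite Taylor expansion suffices in general, using a smooth cost that vanishes near the unperturbed state.

Such a cost is not analytic. For analytic coefficients one may still hope to repair the theorem of [5] by adding adjoint equations of order $3,4,\dots$ and summing the resulting series. Our aim is to find out how far this can go.

Let $\lambda=\mu(\Theta)<\infty$, and suppose $|\sigma_x|\le\kappa$ and $|1+g_x|\le a$, where $a\ge1$. With $L=\log(1/\eta)$, put
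$$
I_\tau(\eta)=
\begin{cases}
\dfrac{L}{\log a}\,\log\dfrac{L}{e\lambda\tau\log a},& a>1,\\[3mm]
\dfrac{L^2}{2\kappa^2\tau},& a=1,\ \kappa>0.
\end{cases}\tag{1.3}
$$
Under the hypotheses of [5] and uniform analyticity in $x$, we prove the following.

1. There is a maximum principle of every order $n\ge2$, with an explicit remainder. If $|\delta g|\le\eta$ and $n$ is suitably chosen, the remainder at time $t<T$ is at most $e^{-(1+o(1))I_{T-t}(\eta)}$ (Theorem 3.1 and Corollary 3.1). For $a>1$, about $\log\log(1/\eta)/\log a$ adjoint equations suffice.
2. This rate is optimal in the worst case, even if infinitely many adjoint processes are used and combined in an arbitrary way (Theorem 4.1). For $a>1$ the logarithms of the two bounds differ by $O(L^{2/3})$. Hence the constant $e\lambda\tau\log a$ in (1.3) is also sharp.
3. If $\sigma_x=g_x=0$, the series converges for small $\delta g$ and gives a necessary condition without remainder (Proposition 3.1).

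On the logarithmic scale, $e^{-I_\tau(\eta)}$ is the probability that multiplicative noise amplifies a perturbation from size $\eta$ to size one in time $\tau$.

Several ingredients have earlier sources. Apart from a mean-field term, our adjoint equations are the formal Taylor coefficients along the optimal trajectory of the field equation in [7]. Adjoint equations of orders three and four were used for diffusions by Zhang and Zhang [12]. The estimate on the mean in Lemma 3.4 is due to [2] for diffusions. It is known that degenerate Kolmogorov equations need not preserve analyticity; see [3, Remark 5.16]. Our examples use Gevrey series in the manner of Tychonoff [11], functions orthogonal to a family of exponentials as in [4], and inversion by infinite products of operators as in Hirschman and Widder [6]. The new results are the remainder estimate with its sharp dependence on the order, and the optimal control problems that attain it.

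Section 2 gives the assumptions and the adjoint equations. The upper bounds are proved in Section 3 and the lower bounds in Section 4. The Appendix contains three auxiliary estimates.

## 2. Assumptions and statement of the control problem

The filtration $(\mathcal F_t)$ is the augmented filtration of $W$ and $N$, and $0<\lambda=\mu(\Theta)<\infty$. The coefficients are deterministic Borel functions. Their argument $y$ stands for the mean of the state.

**Basic notations.** Fix an admissible pair $(u^*,x^*)$.

1. For $\varphi=f,\sigma,\ell$, put
$$\varphi[z,y,v]=\varphi(t,x^*(t)+z,\mathbb Ex^*(t)+y,v)-\varphi(t,x^*(t),\mathbb Ex^*(t),u^*(t)).$$
The increments $g[z,v]$ and $h[z,y]$ are defined in the same way.
2. We write $\varphi[z]=\varphi[z,0,u^*(t)]$, and likewise $g[z]$ and $h[z]$. For $u\in\mathbb A$, we write $\delta\varphi=\varphi[0,0,u]$ and $\delta g=g[0,u]$.
3. In the adjoint and variational equations, derivatives such as $f_x$ and $h_y$ are evaluated along $(u^*,x^*)$.
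4. $\mathsf T_n$ denotes the Taylor polynomial of degree $n$ in $z$ at $z=0$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.
5. Left limits are understood wherever predictability is needed.

**Basic assumptions.**

**(H1)** The functions $f,\sigma,\ell,h$ are $C^2$ in $(x,y)$. They and these derivatives are bounded and continuous in $(x,y,u)$.

**(H2)** The function $g$ is $C^2$ in $x$, with $g_x$ and $g_{xx}$ bounded, and $|g|\le C(1+|x|)$.

**(H3)** There is $M\ge1$ such that each $\varphi=f,\sigma,\ell,h,g$ is smooth in $x$ and satisfies $|\partial_x^k\varphi|\le M^kk!$ everywhere, for all $k\ge1$.

The first two assumptions are taken from [5]. We also fix $\kappa\ge0$ and $a\ge1$ such that, everywhere,
$$|\sigma_x|\le\kappa,\qquad |1+g_x|\le a.\tag{2.1}$$
Equation (1.1) has a unique solution, and $\sup_t|x^u(t)|$ has moments of all orders.

**Hamiltonian of order $n$.** Given polynomials
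$$\mathbf Q(z)=\sum_{k=1}^nQ_kz^k,\qquad \mathbf R(z)=\sum_{k=1}^nR_kz^k,\qquad \mathbf\Gamma(z)=\sum_{k=1}^n\Gamma_k(\theta)z^k,$$
define
$$
\begin{aligned}
\mathcal H_t(z,y,v)={}&\mathbf Q'(z)f[z,y,v]+\mathbf R'(z)\sigma[z,y,v]+\tfrac12\mathbf Q''(z)\sigma[z,y,v]^2-\ell[z,y,v]\\
&+\int_\Theta\Big\{(\mathbf Q+\mathbf\Gamma)(z+g[z,v])-(\mathbf Q+\mathbf\Gamma)(z)-\mathbf Q'(z)g[z,v]\Big\}\mu(d\theta).
\end{aligned}\tag{2.2}
$$
We abbreviate $\mathcal H_t(z)=\mathcal H_t(z,0,u^*(t))$ and $H_y=Q_1f_y+R_1\sigma_y-\ell_y$.

**Adjoint equations of all orders.** The triples $(Q_k,R_k,\Gamma_k)$, $k\le n$, are defined by equating powers of $z$ in
$$
\left\{
\begin{aligned}
d\mathbf Q_t(z)&=-\{\mathsf T_n\mathcal H_t(z)+z\,\mathbb EH_y(t)\}\,dt+\mathbf R_t(z)\,dW(t)+\int_\Theta\mathbf\Gamma_t(z)\,N(d\theta,dt),\\
\mathbf Q_T(z)&=-\mathsf T_nh[z]-z\,\mathbb Eh_y .
\end{aligned}\right.\tag{2.3}
$$
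To see the structure of this system, write
$$\mathcal H_t(z)=\sum_{j=1}^n\Big\{Q_jA_j(z)+R_jB_j(z)+\int_\Theta\Gamma_jG_j(z)\,d\mu\Big\}-\ell[z],\tag{2.4}$$
where
$$
\begin{gathered}
G_j=(z+g[z])^j-z^j,\qquad B_j=jz^{j-1}\sigma[z],\\
A_j=jz^{j-1}f[z]+\tbinom j2z^{j-2}\sigma[z]^2+\int_\Theta(G_j-jz^{j-1}g[z])\,d\mu .
\end{gathered}
$$
These three functions are $O(z^j)$. Hence the $k$-th equation does not depend on $n\ge k$, and its driver is
$$\alpha_kQ_k+\beta_kR_k+\int_\Theta\gamma_k\Gamma_k\,d\mu+S_k,\tag{2.5}$$
with
$$\gamma_k=(1+g_x)^k-1,\qquad\beta_k=k\sigma_x,\qquad \alpha_k=kf_x+\tbinom k2\sigma_x^2+\int_\Theta(\gamma_k-kg_x)\,d\mu .$$
Here $S_1=\mathbb EH_y-\ell_x$. For $k\ge2$, $S_k$ is an affine function, with bounded coefficients, of the triples of lower order. Thus only the first equation is of mean-field type.

A backward SDE with Lipschitz driver and square-integrable data has a unique square-integrable solution [10, Lemma 2.4]. The usual contraction argument also covers the linear expectation terms in $S_1$. So (2.3) can be solved successively, and
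$$\mathbb E\Big[\sup_t|Q_k|^2+\int_0^T\big(|R_k|^2+\|\Gamma_k\|^2_{L^2(\mu)}\big)dt\Big]<\infty.\tag{2.6}$$
For $k=1$ this quantity is bounded in terms of $T,\lambda,M$ and the bounds in (H1).

For $n\ge2$, the **Hamiltonian difference of order $n$** is
$$
D_n(t,u):=\mathcal H_t(0,0,u)=\delta H+Q_2(\delta\sigma)^2+\sum_{k=2}^n\int_\Theta(Q_k+\Gamma_k)(\delta g)^k\,d\mu .\tag{2.7}
$$
Here $\delta H=Q_1\delta f+R_1\delta\sigma+\int_\Theta\Gamma_1\delta g\,d\mu-\delta\ell$ is the increment of the usual Hamiltonian.

**Remark 2.1.** The triples $(Q_1,R_1,\Gamma_1)$ and $2(Q_2,R_2,\Gamma_2)$ are the two adjoint triples of [5], once the signs of $\ell_x,\ell_y$ in equation (2.5) of that paper are made consistent with its Hamiltonian. These signs do not matter in Section 4, where both derivatives vanish along $x^*$. The assertion of [5, Theorem 3.1] is $D_2\le0$.

## 3. Stochastic maximum principles of arbitrary order

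**Theorem 3.1.** *Assume (H1)–(H3) and (2.1), and let $u^*$ be optimal. There is a constant $C$, depending only on $T,\lambda,\kappa,a,M$ and the bounds in (H1), with the following property. For each $u\in\mathbb A$, for $dt\otimes\mathbb P$-almost every $(t,\omega)$, and for all integers $n\ge2$ and real $p\in(n,n+1]$,*
$$
D_n(t,u)\le(pa^p)^{Cp}\exp\Big\{(T-t)\Big(\frac{\kappa^2p^2}{2}+\lambda a^p\Big)\Big\}\int_\Theta|\delta g|^p\,d\mu .\tag{3.1}
$$

For $n=2$ and $p=3$, this is the inequality of [5] with a cubic error term. Optimizing over $p$ gives a much smaller error.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose $a>1$ or $\kappa>0$. Fix $t_0<T$. For $t\le t_0$ and small $\eta$, put $\tau=T-t$, $L=\log(1/\eta)$ and $n=\lceil p\rceil-1$, where*
$$p=\frac1{\log a}\log\frac{L}{\lambda\tau\log a}\quad\text{if }a>1,\qquad p=\frac L{\kappa^2\tau}\quad\text{if }a=1.$$
*Then, for each $u\in\mathbb A$, almost everywhere on the set $\{t\le t_0,\ \sup_\theta|\delta g|\le\eta\}$,*
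$$
D_n(t,u)\le
\begin{cases}
\exp\{-I_\tau(\eta)+C(\log L)^2\},&a>1,\\
\exp\{-I_\tau(\eta)+CL\log L\},&a=1,
\end{cases}\tag{3.2}
$$
*where $C$ may also depend on $t_0$.*

The proof uses four lemmas. Fix $n\ge2$ and $p\in(n,n+1]$, and put
$$\Lambda=pa^p,\qquad\rho=\frac1{2M^2p},\qquad\psi(q)=\tfrac12\kappa^2q^2+\lambda a^q+(1+\lambda)Mq .$$
Constants $C$ do not depend on $n$ or $p$, while constants $C_p$ may. Since $\Lambda>2$, constant factors can be absorbed into $\Lambda^C$. In particular, $\rho^{-1}+\psi(2p)\le\Lambda^C$. Set
$$Z_0=1+|\mathbb EH_y|,\qquad Z_k=|Q_k|+|R_k|+\|\Gamma_k\|_{L^2(\mu)},\qquad Z=\sum_{k=0}^nZ_k .$$

**Lemma 3.1.** *For $1\le k\le n$,*
$$|\alpha_k|+|\beta_k|+|\gamma_k|\le\Lambda^C,\qquad |S_k|\le\Lambda^C\sum_{j=0}^{k-1}\rho^{j-k}Z_j,\qquad|Q_k(T)|\le C\rho^{-k}.\tag{3.3}$$
*For all real $z$,*
$$|\mathcal H_t(z)-\mathsf T_n\mathcal H_t(z)|\le\Lambda^{Cp}Z(t)|z|^p,\qquad |h[z]-\mathsf T_nh[z]|\le\Lambda^{Cp}|z|^p.\tag{3.4}$$

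**Proof.** By (H3), each increment $\varphi[z]$ extends holomorphically to $|z|<1/M$. On the complex disc $|z|\le\rho$,
$$|\varphi[z]-\varphi_xz|\le2M^2|z|^2\le|z|/p.$$
On this disc, therefore, $|\varphi[z]|\le2M|z|$ and
$$|z+g[z]|^j\le(a+1/p)^j|z|^j\le ea^p|z|^j\qquad(j\le n).$$
Both bounds also hold for all real $z$, by the mean value theorem.

Let $F$ be one of $A_j,B_j,G_j$, or one of $\ell[\cdot],h[\cdot]$ with $j=1$. Then $|F(z)|\le\Lambda^C|z|^j$ on the disc and on the real line. By Cauchy's inequality, the $k$-th Taylor coefficient of $F$ has modulus at most $\Lambda^C\rho^{j-k}$. Together with (2.4) and (H3), this proves (3.3).

On the circle $|z|=\rho$ we have $|F-\mathsf T_nF|\le(n+1)\Lambda^C\rho^j$. Schwarz's lemma gives, inside the disc,
$$|F-\mathsf T_nF|\le(n+1)\Lambda^C\rho^j(|z|/\rho)^{n+1}.$$
For real $|z|\ge\rho$, estimating each term gives the same bound with exponent $n$. Since $n<p\le n+1$, the exponent can be replaced by $p$ in both ranges. This proves (3.4). ∎

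For a progressive process $F$, let $\|F\|$ be the least constant such that
$$\Big(\mathbb E_t\int_t^TF^2\,dr\Big)^{1/2}\le\|F\|\,e^{(T-t)\psi(p)}\quad\text{a.s., for every }t.$$
Applying the Cauchy–Schwarz inequality on all of $[t,T]$ would put $\psi(2p)$ in the exponent and lose the sharp rate. The next lemma avoids this.

**Lemma 3.2.** *Let $U\ge0$ be adapted and càdlàg on $[t,T]$, and let $\vartheta\ge0$. Suppose that for $t\le s\le r\le T$,*
$$\mathbb E_sU_r\le e^{(r-s)\psi(p)}U_s+\vartheta,\qquad \mathbb E_sU_r^2\le e^{(r-s)\psi(2p)}U_s^2+\vartheta^2.\tag{3.5}$$
*Then*
$$\mathbb E_t\int_t^TU|F|\,dr\le\Lambda^C\|F\|\,e^{(T-t)\psi(p)}(U_t+\vartheta).$$

**Proof.** Divide $[t,T]$ into $\lceil T\psi(2p)\rceil\le\Lambda^C$ equal intervals $[r_i,r_{i+1}]$. Each has length at most $1/\psi(2p)$. The Cauchy–Schwarz inequality and the second bound in (3.5) give
$$\mathbb E_{r_i}\int_{r_i}^{r_{i+1}}U|F|\,dr\le2\sqrt T\,(U_{r_i}+\vartheta)\,\|F\|\,e^{(T-r_i)\psi(p)}.$$
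Apply $\mathbb E_t$, use the first bound in (3.5), and sum over $i$. ∎

**Lemma 3.3.** *Each $Q_k$ is bounded, and $\|Z\|\le\Lambda^{Cp}$.*

**Proof.** The process $Z_0$ is deterministic, so (2.6) for $k=1$ gives $\|Z_0\|\le C$. Suppose $\|Z_j\|<\infty$ for all $j<k$. By (3.3), the number
$$K_k=\|Q_k(T)\|_{L^\infty}+\|S_k\|$$
is finite. Fix $t$, and let $X$ solve
$$dX=X_-\Big(f_x\,dr+\sigma_x\,dW+\int_\Theta g_x\,N(d\theta,dr)\Big),\qquad X_t=1 .$$
Its $k$-th power solves the same equation with $(\alpha_k,\beta_k,\gamma_k)$ in place of $(f_x,\sigma_x,g_x)$. The product rule and (2.5) give
$$Q_k(t)=\mathbb E_t\Big[X_T^kQ_k(T)+\int_t^TX_r^kS_k(r)\,dr\Big].$$
By Lemma A1 with $q=p$ and $q=2p$, and Jensen's inequality, $U=|X|^k$ satisfies (3.5) with $\vartheta=0$. Lemma 3.2 yields
$$|Q_k(t)|\le\Lambda^CK_k\,e^{(T-t)\psi(p)}.$$

Next, Itô's formula for $Q_k^2$ and (3.3) give
$$\mathbb E_t\int_t^T\big(R_k^2+\|\Gamma_k\|_{L^2(\mu)}^2\big)dr\le\mathbb E_t\Big[Q_k(T)^2+2\int_t^T|Q_k|\big(\Lambda^CZ_k+|S_k|\big)dr\Big].$$
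Using Young's inequality to absorb $R_k$ and $\Gamma_k$, we obtain $\|Z_k\|\le\Lambda^CK_k$.

Put $z_0=1+\|Z_0\|$ and $z_k=\rho^k\|Z_k\|$ for $k\ge1$. By (3.3),
$$z_k\le\Lambda^C(z_0+\dots+z_{k-1}),$$
with $C$ independent of $k$. Hence $z_k\le(1+\Lambda^C)^kz_0$. Since $k<p$ and $\rho^{-1}\le\Lambda^C$, the lemma follows. ∎

Now let $v$ be an admissible control and let $t<T$. Define $u^\varepsilon=v$ on $\mathcal E_\varepsilon=(t,t+\varepsilon]$ and $u^\varepsilon=u^*$ elsewhere. Put
$$\Delta=x^{u^\varepsilon}-x^*,\qquad m=\mathbb E\Delta .$$

**Lemma 3.4.** *For every $q\ge2$, $\mathbb E\sup_r|\Delta_r|^q=O(\varepsilon)$. In particular, $\sup_r|m_r|=O(\sqrt\varepsilon)$. Moreover, $m_r=o(\sqrt\varepsilon)$ for every $r$.*

**Proof.** The first assertion follows from the Burkholder–Davis–Gundy inequality, Proposition A1 and Gronwall's lemma. The change of control contributes $O(\varepsilon^q)$ through the drift, $O(\varepsilon^{q/2})$ through the diffusion and $O(\varepsilon)$ through the jumps.

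For the last assertion, consider the linear equation
$$
\begin{aligned}
dX={}&(f_xX+f_y\mathbb EX+e_1)\,dr+(\sigma_xX+\sigma_y\mathbb EX+e_2)\,dW\\
&+\int_\Theta(g_xX_-+e_3)\,N(d\theta,dr),\qquad X_0=0 .
\end{aligned}
$$
The map $e=(e_1,e_2,e_3)\mapsto\mathbb EX_r$ is a bounded linear functional on the $L^2$ space of predictable triples. The process $\Delta$ solves this equation for a triple $e^\varepsilon$ satisfying
$$|e_i^\varepsilon|\le C\min(\chi,\chi^2)+C(1+|x^*|+\chi)\mathbf 1_{\mathcal E_\varepsilon},\qquad\chi=|\Delta|+|m| .$$
Thus $e^\varepsilon/\sqrt\varepsilon$ is bounded in $L^2$ and tends to zero in $L^1$. It therefore tends to zero weakly in $L^2$, and so $m_r/\sqrt\varepsilon\to0$. ∎

**Proof of Theorem 3.1.** Let $t$ be a Lebesgue point of $r\mapsto\|Z(r)\|_{L^2(\Omega)}$. We keep $p$ fixed and let $\varepsilon\to0$.

*Duality.* Apply the product rule to each term of $\mathbf Q_r(\Delta_r)$. The stochastic integrals have mean zero, by (2.6) and the moment bounds for $\Delta$ and $x^*$. We have $\mathbb E[\Delta\,\mathbb EH_y]=\mathbb E[mH_y]$, and similarly for $h_y$. Therefore
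$$
\begin{aligned}
0\le J(u^\varepsilon)-J(u^*)={}&\mathbb E\big\{h[\Delta_T,m_T]-\mathsf T_nh[\Delta_T]-m_Th_y\big\}\\
&-\mathbb E\int_t^T\big\{\mathcal H_r(\Delta,m,u^\varepsilon)-\mathsf T_n\mathcal H_r(\Delta)-mH_y\big\}\,dr .
\end{aligned}\tag{3.6}
$$

*Estimates on the spike.* By (2.2), on $\mathcal E_\varepsilon$ the last integrand differs from $D_n(r,v(r))$ by at most
$$C_pZ\,(1+|x^*|+|\Delta|)^n(|\Delta|+|m|).$$
By Hölder's inequality and Lemma 3.4, the expected integral of this error over $\mathcal E_\varepsilon$ is at most
$$C_p\,\varepsilon^{1/4}\int_{\mathcal E_\varepsilon}\|Z(r)\|_{L^2(\Omega)}\,dr=o(\varepsilon).$$

On the same interval, the drift of $|\Delta|^p$ differs from $\int_\Theta|g[0,v(r)]|^pd\mu$ by at most
$$C_p\big\{(1+|x^*|+|\Delta|)^{p-1}|\Delta|+|\Delta|^{p-2}\big\}.$$
Since $p>2$, the expectation of this expression tends to zero uniformly in $r$. Hence
$$\mathbb E|\Delta_{t+\varepsilon}|^p=\mathbb E\int_{\mathcal E_\varepsilon}\int_\Theta|g[0,v(r)]|^p\,d\mu\,dr+o(\varepsilon).\tag{3.7}$$

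*Estimates after the spike.* The jump part of (2.2) does not depend on $y$. So (H1) gives, for $|y|\le1$,
$$|\mathcal H_r(z,y,u^*(r))-\mathcal H_r(z)-yH_y|\le C_pZ\,|y|\,(|y|+|z|+|z|^n).$$
At $(z,y)=(\Delta,m)$, the expected time integral of the right side is at most
$$C_p\sqrt\varepsilon\int_0^T\|Z(r)\|_{L^2(\Omega)}|m_r|\,dr.$$
This is $o(\varepsilon)$, by Lemma 3.4 and dominated convergence. In the same way,
$$\mathbb E\big|h[\Delta_T,m_T]-h[\Delta_T]-m_Th_y\big|=o(\varepsilon).$$
Inserting these estimates and (3.4) into (3.6), we obtain
$$
\mathbb E\int_{\mathcal E_\varepsilon}D_n(r,v(r))\,dr\le\Lambda^{Cp}\,\mathbb E\Big[|\Delta_T|^p+\int_{t+\varepsilon}^TZ|\Delta|^p\,dr\Big]+o(\varepsilon).\tag{3.8}
$$

On $[t+\varepsilon,T]$, Lemma A1 applies to $\Delta$ with $e_0=O(\sqrt\varepsilon)$. Thus $U=|\Delta|^p$ satisfies (3.5) with $\vartheta=C_p\varepsilon^{p/2}=o(\varepsilon)$. By Lemmas 3.2 and 3.3, the right side of (3.8) is at most
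$$\Lambda^{Cp}e^{(T-t)\psi(p)}\,\mathbb E|\Delta_{t+\varepsilon}|^p+o(\varepsilon).$$

*The pointwise inequality.* Use (3.7), divide by $\varepsilon$, and apply Lebesgue's differentiation theorem. For almost every $t$,
$$\mathbb E\Big[D_n(t,v(t))-\Lambda^{Cp}e^{(T-t)\psi(p)}\int_\Theta|g[0,v(t)]|^p\,d\mu\Big]\le0,\tag{3.9}$$
with $C$ independent of $v$.

Given $u\in\mathbb A$, let $\mathcal S$ be the predictable set where the expression in brackets, evaluated at $u$, is positive. Take $v=u$ on $\mathcal S$ and $v=u^*$ elsewhere. The expression then vanishes outside $\mathcal S$, so (3.9) forces $\mathcal S$ to be null.

Absorbing $e^{T(1+\lambda)Mp}$ into $\Lambda^{Cp}$ gives (3.1). One null set serves for all rational $p$, and continuity in $p\in(n,n+1]$ gives the remaining values. ∎

**Proof of Corollary 3.1.** The logarithm of the right side of (3.1) is at most
$$-pL+\tau\big(\tfrac12\kappa^2p^2+\lambda a^p\big)+Cp\log(pa^p)+\log\lambda .$$
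If $a>1$, then $-pL+\tau\lambda a^p=-I_\tau(\eta)$, and the other terms are $O(p^2)=O((\log L)^2)$. If $a=1$, then $-pL+\frac12\tau\kappa^2p^2=-I_\tau(\eta)$, and the other terms are $O(L\log L)$. ∎

When the noise coefficients do not depend on $x$, the remainder can be removed.

**Proposition 3.1.** *In the setting of Theorem 3.1, suppose $\sigma_x\equiv0$ and $g_x\equiv0$. There is $\eta_0>0$ such that, for each $u\in\mathbb A$, almost everywhere on $\{\sup_\theta|\delta g|\le\eta_0\}$, the limit of $D_n(t,u)$ as $n\to\infty$ exists and is nonpositive.*

**Proof.** Now $B_j=G_j=0$ and $A_j=jz^{j-1}f[z]$. Therefore
$$|Q_k(t)|\le CM^k+\mathbb E_t\int_t^T\sum_{j=1}^kjM^{k-j+1}|Q_j(r)|\,dr .$$
Let $K$ be the least constant such that $|Q_k(t)|\le K(2M)^ke^{4Mk(T-t)}$ for all $t$ and all $k\le n$. It is finite by Lemma 3.3. Since
$$\sum_{j\le k}jM^{k-j+1}(2M)^j\le2kM(2M)^k,$$
we get $K\le C+K/2$. Thus $|Q_k|\le C^k$ for all $k$. The jumps of $Q_k$ are given by $\Gamma_k$, so $|\Gamma_k|\le2C^k$ almost everywhere.

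Take $p=n+1$. Lagrange's remainder formula gives
$$|A_j-\mathsf T_nA_j|\le jM^{n-j+2}|z|^{n+1}$$
for real $z$. Hence both right sides in (3.4) can be replaced by $C^n|z|^{n+1}$. We may take $\kappa=0$ and $a=1$, so that $\psi(p)\le Cp$.

In (3.8) we can now replace $\Lambda^{Cp}$ by $C^n$ and $Z$ by $1$. Lemma A1 then bounds its right side directly. The rest of the proof of Theorem 3.1 gives
$$D_n(t,u)\le C^n\int_\Theta|\delta g|^{n+1}d\mu.$$
Both assertions follow with $\eta_0=1/(2C)$. ∎

## 4. Optimality of the rates

**Theorem 4.1.** *Fix $0<t_0<T$ and $\lambda>0$. Let either*

- *(A) $a>1$ and $\kappa\ge0$, or*
- *(B) $a=1$ and $\kappa>0$.*

*There is a problem satisfying (H1)–(H3) and (2.1), with $\mathbb A=[0,1]$, a single jump mark of intensity $\lambda$ and no dependence on the mean, that has the following properties.*

1. *The unique optimal control is $u^*\equiv0$, with $x^*\equiv0$. For $t\le t_0$ we have $\delta g=u$.*
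2. *On $[0,t_0]$, $Q_k=R_k=\Gamma_k=0$ for every $k\ge1$.*
3. *For $t\le t_0$, $0<u\le1$ and every $n\ge2$, we have $D_n(t,u)=\delta H=:c(t,u)>0$. As $L=\log(1/u)\to\infty$, uniformly in $t\le t_0$,*
$$
c(t,u)\ge
\begin{cases}
\exp\{-I_{T-t}(u)-O(L^{2/3})\}&\text{in case (A)},\\
\exp\{-I_{T-t}(u)-O(L^{4/3})\}&\text{in case (B)}.
\end{cases}\tag{4.1}
$$
4. *There is a second problem in the same class, differing only in the running cost after $t_0$, in which all adjoint processes of the zero control also vanish. In that problem, switching to the value $u$ on a Borel set $\mathcal E\subset[0,t_0]$ lowers the cost by exactly $\int_{\mathcal E}c(t,u)\,dt$.*

Properties 1 and 3 show that (3.2) is sharp, however $n$ is chosen. Properties 2 and 4 exclude every other use of the adjoint processes on $[0,t_0]$. On that interval the two problems have the same coefficients, state, control and adjoint processes of all orders. Any necessary condition expressed in these data must accept the zero control in the first problem. It therefore accepts it in the second, where spike variations gain at the rate $c(t,u)$.

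**The dynamics.** Let $\Pi$ be the Poisson counting process, so that $N(dt)=d\Pi_t-\lambda\,dt$. Take $\zeta=0$, and write $\bar u=u\mathbf 1_{\{t\le t_0\}}$. The coefficients and three auxiliary objects are as follows.

| | Case (A) | Case (B) |
|---|---|---|
| $f$ | $\lambda\bar u$ | $\lambda\bar u+\frac12\kappa^2\tanh x\,\operatorname{sech}^2x$ |
| $\sigma$ | $0$ | $\kappa\tanh x$ |
| $g$ | $(a-1)x+\bar u$ | $\bar u$ |
| $Y(t,x)$ | $e^{\lambda(a-1)t}x$ | $\sinh x$ |
| $\xi_t$ | $\Pi_t\log a$ | $\kappa W_t$ |
| $\nu_k$ | $\lambda(a^{2k}-1)$ | $2\kappa^2k^2$ |

The drift $\lambda\bar u$ cancels the compensator of the controlled jump. Under the zero control, from any starting point, $Y(t,x(t))e^{-\xi_t}$ is constant in time. In case (B) this follows from $dx=\kappa\tanh x\circ dW$.

In this section $y$ denotes a value of $Y$. Put
$$\phi(y)=\frac{y^2}{1+y^2},\qquad b(r)=\exp\Big\{-\frac1{(r-t_0)^2}-\frac1{(T-r)^2}\Big\}\mathbf 1_{(t_0,T)}(r).$$

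The running cost will contain the term $w(t)\phi(Y(t,x))$. The weight $w$ must change sign in order to cancel all Taylor coefficients, yet the resulting expected cost must be positive. The next lemma provides both properties.

**Lemma 4.1.** *There are a continuous function $w$ supported in $[t_0,T]$ and a nondecreasing function $\phi_\infty:(0,\infty)\to[0,1]$, with $\phi_\infty(1)>0$, such that*
$$\int_{t_0}^Tw(r)e^{\nu_kr}\,dr=0\qquad(k\ge1),\tag{4.2}$$
*and, for every $y>0$,*
$$V(y):=\int_{t_0}^Tw(r)\,\mathbb E\phi\big(ye^{\xi_{r-t_0}}\big)\,dr=\int_{t_0}^Tb(r)\,\mathbb E\phi_\infty\big(ye^{\xi_{r-t_0}}\big)\,dr .\tag{4.3}$$

**Proof.** Define
$$w_n=\prod_{k=1}^n\Big(1+\frac1{\nu_k}\frac d{dr}\Big)b=\sum_{j\ge0}e_{j,n}\,b^{(j)} .$$
In both cases $\nu_k\ge c_0k^2$ for some $c_0>0$. The coefficients $e_{j,n}$ are nonnegative and increase with $n$. They are bounded by the coefficients of
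$$\prod_{k\ge1}\Big(1+\frac s{c_0k^2}\Big)=\sum_{j\ge0}\frac{(\pi^2/c_0)^j}{(2j+1)!}\,s^j .$$
By Lemma A2, $|b^{(j)}|\le12^j(j!)^{3/2}$. Since $(2j+1)!\ge(j!)^2$, the functions $w_n$ converge uniformly to a continuous function $w$. Integration by parts gives $\int w_ne^{\nu_kr}dr=0$ for $k\le n$, and (4.2) follows.

Let $\mathcal G$ be the generator of the process $ye^{\xi_r}$, and put
$$\phi_n=\prod_{k=1}^n(1-\mathcal G/\nu_k)\,\phi.$$
All derivatives of $s\mapsto\phi(e^s)$ are bounded. Repeated integration by parts therefore gives
$$\int_{t_0}^T w_n(r)\,\mathbb E\phi\big(ye^{\xi_{r-t_0}}\big)\,dr=\int_{t_0}^T b(r)\,\mathbb E\phi_n\big(ye^{\xi_{r-t_0}}\big)\,dr .\tag{4.4}$$
We now compute $\phi_n$.

*Case (A).* Here $\mathcal GF(y)=\lambda(F(ay)-F(y))$, so
$$(1-\mathcal G/\nu_n)F(y)=\frac{a^{2n}F(y)-F(ay)}{a^{2n}-1}.$$
A direct calculation shows that
$$a^{2n}\phi(y)-\phi(a^ny)=(a^{2n}-1)\phi(y)\phi(a^ny).$$
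By induction,
$$\phi_n(y)=\prod_{j=0}^n\phi(a^jy).$$
These functions decrease to $\phi_\infty(y)=\prod_{j\ge0}(1+a^{-2j}y^{-2})^{-1}$, which is positive and increasing.

*Case (B).* In the variable $s=\log y$, we have $\phi=(1+\tanh s)/2$ and $\mathcal G/\nu_k=\partial_s^2/(4k^2)$. Moreover,
$$\Big(1-\frac{\partial_s^2}{4k^2}\Big)\operatorname{sech}^{2k}s=\frac{2k+1}{2k}\operatorname{sech}^{2k+2}s .$$
Hence $\partial_s\phi_n$ is a positive multiple of $\operatorname{sech}^{2n+2}s$. All $s$-derivatives of $\phi$ vanish at $\pm\infty$, so $\phi_n$ has limits $0$ and $1$ there. Thus the $\phi_n$ are distribution functions whose mass concentrates at $s=0$. They converge to $\phi_\infty(y)=\mathbf 1_{\{y\ge1\}}$ for $y\ne1$. The exceptional point does not matter, because $\xi_{r-t_0}$ has a density for $r>t_0$.

In both cases $0\le\phi_n\le1$, and (4.3) follows from (4.4) by dominated convergence. ∎

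The first expression in (4.3) shows that $V$ is bounded and continuous on $[0,\infty)$, with $V(0)=0$. The second shows that $V$ is nondecreasing, and positive on $(0,\infty)$.

**The cost.** Let $\varpi(j)=1/((j+1)(j+2))$, so that $\sum_{j\ge0}\varpi(j)=1$. For $t\le t_0$, define
$$c(t,u)=\frac\lambda2\,\mathbb E\Big[V\big(ue^{\xi_{t_0}-\xi_t}\big)\,\varpi(\Pi_{t_0}-\Pi_t)\Big].\tag{4.5}$$
Take $h=0$ and
$$\ell(t,x,u)=w(t)\phi(Y(t,x))-c(t,u)\mathbf 1_{\{t\le t_0\}}+u\mathbf 1_{\{t>t_0\}} .\tag{4.6}$$

The function $c$ is bounded and continuous in $u$, with $c(t,0)=0$ and $c(t,u)>0$ for $u>0$. The functions $\phi$ and $\tanh$ are bounded and holomorphic in a strip around the real axis, and $\phi(\sinh x)=\tanh^2x$. Hence (H1)–(H3) and (2.1) hold.

**Lemma 4.2.** *Every admissible control satisfies*
$$J(u)\ge\mathbb E\int_0^{t_0}c(t,u(t))\,dt+\mathbb E\int_{t_0}^Tu(t)\,dt .$$

**Proof.** Put $Y_t=Y(t,x^u(t))$. The process $Y_te^{-\xi_t}$ starts at zero. It is constant between jumps and after $t_0$. At a jump time $\tau_i\le t_0$,
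$$
Y_{\tau_i}=
\begin{cases}
aY_{\tau_i-}+e^{\lambda(a-1)\tau_i}u(\tau_i)&\text{in case (A)},\\
\sinh\big(x^u(\tau_i-)+u(\tau_i)\big)&\text{in case (B)}.
\end{cases}
$$
It follows that $Y_te^{-\xi_t}$ is nonnegative and nondecreasing, and that $Y_{\tau_i}\ge u(\tau_i)$. Therefore
$$Y_{t_0}\ge u(\tau_i)e^{\xi_{t_0}-\xi_{\tau_i}}\qquad\text{whenever }\tau_i\le t_0.$$
The integers $\Pi_{t_0}-\Pi_{\tau_i}$ are distinct, so their weights $\varpi$ sum to at most one. Since $V$ is nonnegative and nondecreasing,
$$V(Y_{t_0})\ge\sum_{\tau_i\le t_0}V\big(u(\tau_i)e^{\xi_{t_0}-\xi_{\tau_i}}\big)\,\varpi(\Pi_{t_0}-\Pi_{\tau_i}).$$

Apply the strong Markov property of $(W,\Pi)$ at each $\tau_i$, and then the compensation formula, which is valid because $u$ is predictable. This gives
$$\mathbb EV(Y_{t_0})\ge\frac2\lambda\,\mathbb E\sum_{\tau_i\le t_0}c(\tau_i,u(\tau_i))=2\,\mathbb E\int_0^{t_0}c(t,u(t))\,dt .$$
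The state is uncontrolled after $t_0$, so the first term of (4.6) contributes exactly $\mathbb EV(Y_{t_0})$ to $J(u)$. The lemma follows. ∎

**Proof of Theorem 4.1.**

*Property 1.* We have $J(0)=0$. By Lemma 4.2, $J(u)>0$ unless $u=0$ almost everywhere.

*Property 2.* Along $x^*\equiv0$, the data of (2.3) are deterministic and $H_y=0$. Hence $R_k=\Gamma_k=0$. Written for all orders at once as an identity of formal power series, (2.3) becomes
$$(\partial_t+\mathcal L)\mathbf Q_t(z)=w(t)\phi(Y(t,z)),\qquad\mathbf Q_T=0 .$$
Here $\mathcal L$ is the generator of the uncontrolled state:
$$
\mathcal LF=
\begin{cases}
\lambda\{F(az)-F(z)-(a-1)zF'(z)\}&\text{in case (A)},\\
\frac12\kappa^2(\tanh z\,\partial_z)^2F&\text{in case (B)}.
\end{cases}
$$
In both cases $(\partial_t+\mathcal L)Y^{2k}=\nu_kY^{2k}$. Since $\phi(y)=\sum_{k\ge1}(-1)^{k-1}y^{2k}$ near zero, the unique solution is
$$\mathbf Q_t(z)=\sum_{k\ge1}(-1)^kY(t,z)^{2k}\int_t^Tw(r)e^{\nu_k(r-t)}\,dr .$$
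Each power of $z$ occurs in only finitely many terms. For $t\le t_0$, every integral is zero by (4.2).

*Property 3.* By (2.7) and property 2, $D_n=\delta H=-\delta\ell=c(t,u)$. From (4.3), (4.5) and the independence of increments,
$$c(t,u)\ge\frac\lambda2\,\phi_\infty(1)\int_{t_0}^Tb(r)\,\mathbb E\Big[\mathbf 1_{\{\xi_r-\xi_t\ge L\}}\,\varpi(\Pi_{t_0}-\Pi_t)\Big]dr .\tag{4.7}$$
Put $\tau=T-t\ge T-t_0$. Restrict the integral to $r\in[T-2\varepsilon,T-\varepsilon]$, where $4\varepsilon\le T-t_0$. On this interval, $b(r)\ge C^{-1}e^{-1/\varepsilon^2}$ and $r-t\ge\tau-2\varepsilon$.

In case (A), let $j=\lceil L/\log a\rceil$ and keep only the event $\{\Pi_r-\Pi_t=j\}$. The expectation in (4.7) is then at least
$$\varpi(j)\,e^{-\lambda T}\,\frac{(\lambda(\tau-2\varepsilon))^j}{j!}.$$
Stirling's formula gives
$$\log c(t,u)\ge-I_\tau(u)-O(\varepsilon^{-2}+\varepsilon L+\log L).$$
Choose $\varepsilon=L^{-1/3}$.

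In case (B), use the independence of $W$ and $\Pi$ and the Gaussian tail bound. For large $L$, the expectation in (4.7) is at least
$$\frac1{CL}\exp\Big\{-\frac{L^2}{2\kappa^2(\tau-2\varepsilon)}\Big\}.$$
Thus
$$\log c(t,u)\ge-I_\tau(u)-O(\varepsilon^{-2}+\varepsilon L^2+\log L).$$
Choose $\varepsilon=L^{-2/3}$. This proves (4.1).

*Property 4.* Delete the first term of (4.6) and keep the same function $c$. The cost no longer depends on the state, so all adjoint processes vanish. The stated change of cost follows directly from (4.6). ∎

**Remark 4.1.** The series (2.7) can also diverge for every nonzero change of jump size. Take the dynamics of case (A), with $\ell=0$ and $h(x)=\phi(Y(T,x))$. The zero control is optimal, since $J\ge0=J(0)$. The computation in property 2 gives, for $t\le t_0$,
$$D_n(t,u)=\lambda\sum_{1\le k\le n/2}(-1)^kY(t,u)^{2k}\exp\{\lambda(T-t)(a^{2k}-1)\}.$$
For every $u>0$, the ratio of consecutive terms tends to $-\infty$. Hence $\limsup_nD_n=+\infty$ and $\liminf_nD_n=-\infty$.

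**Conclusions.** For scalar problems with finite jump intensity and uniformly analytic coefficients, further adjoint equations reduce the error in the maximum condition of [5] to $e^{-(1+o(1))I_{T-t}(\eta)}$. In the worst case they cannot reduce it further. Interaction through the mean does not affect this rate, since the upper bound allows it and the examples do not use it. The noise in our examples vanishes along the optimal trajectory. We have not determined the sharp rate under uniform ellipticity, or in the borderline case $\kappa=0$, $a=1$, $g_x\not\equiv0$.

## Appendix

**Lemma A1.** *Let $X$ have finite maximal moments of all orders and satisfy*
$$dX=F\,dr+S\,dW+\int_\Theta G\,N(d\theta,dr).$$
*Suppose that, for a constant $e_0\ge0$,*
$$|F|\le M|X|+e_0,\qquad|S|\le\kappa|X|+e_0,\qquad|G|\le M|X_-|,\qquad|X_-+G|\le a|X_-| .$$
*Then, for $q\ge2$ and $s\le r$,*
$$\mathbb E_s|X_r|^q\le e^{(r-s)\psi(q)}|X_s|^q+C_qe_0^q .$$

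**Proof.** By Itô's formula, the drift of $|X|^q$ is at most
$$q|X|^{q-1}\big((1+\lambda)M|X|+e_0\big)+\tfrac12q(q-1)|X|^{q-2}(\kappa|X|+e_0)^2+\lambda(a^q-1)|X|^q .$$
By Young's inequality, the terms containing $e_0$ sum to at most $\lambda|X|^q+C_qe_0^q$. The drift is therefore at most $\psi(q)|X|^q+C_qe_0^q$, and Gronwall's lemma applies. ∎

**Proposition A1** (Kunita's inequality for finite intensity). *For $q\ge2$ and predictable $G$,*
$$\mathbb E\sup_{t\le T}\Big|\int_0^t\!\int_\Theta G\,N(d\theta,dr)\Big|^q\le C(q,T,\lambda)\,\mathbb E\int_0^T\!\int_\Theta|G|^q\,d\mu\,dr .$$

**Proof.** Combine [1, Theorem 4.4.23] with Hölder's inequality. The same statement appears in [5, Proposition A1]. ∎

**Lemma A2.** *The function $b$ of Section 4 is smooth, and $|b^{(j)}|\le12^j(j!)^{3/2}$ for all $j\ge0$.*

**Proof.** For $r>0$ and complex $z$ with $|z-r|\le r/4$, we have $\operatorname{Re}z^{-2}\ge1/(4r^2)$. By Cauchy's inequality, the $j$-th derivative of $e^{-1/r^2}$ is bounded by $j!\,(4/r)^je^{-1/(4r^2)}$, which tends to zero as $r\downarrow0$. Since $e^{-1/(2r^2)}\le j!\,(2r^2)^j$, this bound is at most $(4\sqrt2)^j(j!)^{3/2}$. Leibniz's rule for the two factors of $b$ completes the proof. ∎
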